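Claude

*Autonomous unpublished manuscript*

*Article*

# Boltzmann Machines Need Linearly Many Hidden Units to Learn All Ising Models in Kullback–Leibler Divergence with Polynomial Sample Complexity

**Abstract:** Generalization bounds for maximum entropy density estimation usually assume bounded parameters. We ask how much hidden structure an estimate needs in order to do without this assumption. The data come from an Ising model on $n$ spins with unrestricted weights. The estimate is a Boltzmann machine with $1\le k\le n$ hidden units and arbitrary connections and weights. For large $n$ and $1/n\le\epsilon\le\epsilon_0$, we show that if $M\ge n$ samples guarantee Kullback–Leibler error $\epsilon$ with probability $9/10$, then $M\ge(1/\epsilon)^{cn/k}$. Here $c$ and $\epsilon_0$ are absolute constants. Sample complexity polynomial in $n$ and $1/\epsilon$ therefore requires $\Omega(n)$ hidden units, and $n$ units suffice. The lower bound extends to latent maximum entropy models with arbitrary added binary features. For a class of rank-one Ising models and $k\ge2\log_2n$, we show that the exponent $n/k$ is correct up to a factor $\log n$.

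**Keywords:** maximum entropy principle; hidden variables; Boltzmann machine; density estimation; lower bound

## 1. Introduction

The maximum entropy principle [1] fits an exponential family to observed feature averages, and its latent version [2] lets the features involve hidden variables. Wang, Greiner and Wang [3] bounded the Kullback–Leibler (KL) estimation error of such models by $O(M^{-1/2})$, where $M$ is the sample size. Their constants depend on a bound on the parameters or on the marginalized features, or on an exponential moment condition offered in its place. Their faster rate $O(1/M)$ uses a prior centered at the unknown optimum. They single out discrete Markov random fields as the main application, and they close by asking how the features should be chosen. This suggests a question: how many features, hidden ones included, must be added to such a field before a polynomial bound holds with no restriction on the parameters?

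Earlier results do not answer it. The guarantees of Dudík *et al.* [4] and of Klivans and Meka [5] deteriorate with the size of the weights. The exponential lower bounds of Santhanam and Wainwright [6] concern recovery of the graph, which density estimation does not require. Closest to our work, Straszak and Vishnoi [7] showed that nearly optimal maximum entropy parameters can have superpolynomial norm; their example has integer features and no hidden variables. In logistic regression, estimates outside the model can be far better than estimates inside it [8,9], but these results do not measure how much the model has to be enlarged. Lower bounds on the number of hidden units, such as that of Martens *et al.* [10] for bounded weights, concern distributions that a small machine cannot represent. In our problem, the truth is represented exactly with no hidden units at all.

The choice of divergence matters. In total variation, Devroye *et al.* [11] showed that all Ising models on $n$ spins can be learned at the rate $n/\sqrt M$, whatever the weights. KL divergence also charges the estimate for giving an extremely small probability to a configuration that is too rare to appear in the sample.

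We show that guarding against such configurations takes $\Theta(n)$ hidden units, or $\Theta(n^2)$ added binary features, if the sample size is to be polynomial in $n$ and the inverse accuracy. Up to a constant factor, the added part must be as large as the original model. The main technique is to count the sufficient statistics of the added features, which gives bounds that do not depend on the weights. This idea comes from the method of types [12] and from bounds on the number of inference functions of a graphical model [13,14]. We apply it to two hard families. One uses ill-conditioned zero-one matrices, in the spirit of Håstad [15] and Alon and Vũ [16]. The other uses subset-sum hashing [17].

## 2. Ising Density Estimation: Complete Data

Let $\mathcal Y=\{0,1\}^n$. A *quadratic* is a real polynomial of degree at most two. The maximum entropy family for the $N=n(n+1)/2$ features $y_i$ and $y_iy_j$ is the Ising family

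$$\mathcal I_n=\{p:\ p(y)\propto e^{-g(y)},\ g\text{ a quadratic}\}.$$

We observe $M$ independent samples from an unknown $p_0\in\mathcal I_n$ and measure an estimate $\hat q$ by $D(p_0\|\hat q)$. Estimators may be randomized and may use unlimited computation. Logarithms are natural unless marked. The symbols $c,C,\epsilon_0,n_0$ denote positive absolute constants, which may differ between statements. All proofs are in the Appendix.

### 2.1. Ising Models with Large Parameters

We first construct a zero-one matrix with many approximate null vectors.

**Lemma 1.** *Let $b\ge2$ be a power of two, let $1\le t\le b$ be an integer, and put $r=\lfloor b/t\rfloor$. There are a $4b\times4b$ zero-one matrix $A$ with an integer inverse, vectors $\gamma^1,\dots,\gamma^r\in\mathbb R^{4b}$, and indices $h(\rho),m(\rho)$ such that, for all $\rho,\rho'\le r$,*

$$A\gamma^\rho=b^{1-t}e_{m(\rho)},\qquad \sum_l\gamma^\rho_l=0,\qquad \|\gamma^\rho\|_1\le8,\qquad \gamma^\rho_{h(\rho')}=\mathbf 1[\rho=\rho'].\tag{1}$$

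Suppose that $n\ge5b+1$. Write $(u,v,s)$ for the configuration whose first $b$ spins are $u$, whose next $4b$ spins are $v$, whose next spin is $s$, and whose remaining spins are zero. Let $a_1,\dots,a_{4b}$ be the columns of $A$, and put

$$S=\{(u,a_l,0):\ u\in\{0,e_1,\dots,e_b\},\ 1\le l\le4b\}.$$

An Ising model can approximate any distribution on $S$, together with one rare configuration.

**Lemma 2.** *Let $P$ be a strictly positive distribution on $S$, let $w=(u,v,1)$ be arbitrary, and let $0<\alpha<1$. There is a $p\in\mathcal I_n$ that agrees on $S\cup\{w\}$ with $(1-\alpha)P+\alpha\mathbf 1_w$, up to a common factor in $[1-\alpha,1]$.*

By Equation (1), a moderate change in $P$ can require a change of order $b^{t-1}$ in a coupling. An estimate with such a coupling risks a very large loss at the unseen point $w$. We next ask whether hidden variables can avoid this loss.

## 3. Ising Density Estimation: Incomplete Data

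Fix a finite hidden space $\mathcal Z$ of any size, and a dictionary of at most $n^{10}$ features $f_i:\mathcal Y\times\mathcal Z\to\{0,1\}$. The exponent 10 is chosen only for definiteness. Put

$$\psi_\lambda(y)=\log\sum_{z\in\mathcal Z}\exp\langle\lambda,f(y,z)\rangle.$$

The *latent extension with budget $K$* is the family

$$\mathcal Q=\{q:\ q(y)\propto e^{\psi_\lambda(y)-g(y)},\ g\text{ a quadratic},\ \lambda\text{ has at most }K\text{ nonzero entries}\}.\tag{2}$$

The Ising features are free, and the estimator may select the $K$ added features after seeing the data. All weights are unrestricted. Since $\mathcal I_n\subseteq\mathcal Q$, the approximation error is zero.

A Boltzmann machine [18] with $k$ hidden units is the marginal on $\mathcal Y$ of an Ising model on $n+k$ spins. For $1\le k\le n$, these machines form a latent extension with budget $2kn$, because they add $kn+k(k+1)/2$ features.

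### 3.1. Complexity of the Marginal Feature Functions

The next two lemmas replace the boundedness assumption. In both, a list of $K$ binary features is fixed and $L$ is a positive integer.

**Lemma 3.** *For every $T\subseteq\mathcal Y$, there are at most $(L|T|+1)^K$ affine subspaces of $\mathbb R^T$, each of dimension at most $K$, with the following property. For every $\lambda\in\mathbb R^K$, the restriction of $\psi_\lambda$ to $T$ is within $K\log(L+1)/L$ of one of them in the maximum norm.*

The *Ising counts* of a list of configurations are the sums of the $N$ Ising features over the list.

**Lemma 4.** *For every vector $\mathbf s$, there is a set $\mathcal G_{\mathbf s}$ of at most $(L+1)^K$ densities on $\mathcal Y$ with the following property. If $y^1,\dots,y^L$ has Ising counts $\mathbf s$, and $q\in\mathcal Q$ uses the $K$ fixed features, then some $q^*\in\mathcal G_{\mathbf s}$ satisfies*

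$$\prod_jq^*(y^j)\ge\tfrac12(L+1)^{-K}\prod_jq(y^j).$$

### 3.2. Lower and Upper Bounds for Estimation Error

#### 3.2.1. General Ising Models

**Theorem 1.** *Let $n\ge n_0$, $K\ge n$, $M\ge n$ and $1/n\le\epsilon\le\epsilon_0$. Suppose that an estimator $\hat q$ takes values in a latent extension with budget $K$ and that, for every $p_0\in\mathcal I_n$, it satisfies $D(p_0\|\hat q)\le\epsilon$ with probability at least $9/10$. Then*

$$M\ge(1/\epsilon)^{cn^2/K}.\tag{3}$$

*In particular, Boltzmann machines with $1\le k\le n$ hidden units require $M\ge(1/\epsilon)^{cn/(2k)}$.*

The theorem covers the maximum likelihood, maximum *a posteriori* and latent maximum entropy estimates studied in [3], with any regularization chosen from the data. It does not cover a prior centered at the unknown truth, since such a prior does not define an estimator.

For the converse, we use the familiar device of smoothing an estimate that is accurate in Hellinger distance; see [19]. A hidden copy of the spins performs the smoothing.

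**Theorem 2.** *There is an estimator whose values are Boltzmann machines with $n$ hidden units such that, for every $p_0\in\mathcal I_n$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$D(p_0\|\hat q)\le\big(2+n\log(2nM)\big)\,\frac{4N\log(M+1)+4\log(2/\eta)+2}{M}.\tag{4}$$

Taking $\epsilon=1/n$ in Theorem 1 and combining it with Theorem 2 gives the following.

**Corollary 1.** *Fix $a\ge4$, and require error at most $\epsilon$ with probability $9/10$ from $\lceil(n/\epsilon)^a\rceil$ samples, for every $p_0\in\mathcal I_n$ and $\epsilon\in(0,1)$. The least number of hidden units with which Boltzmann machines meet this requirement is $\Theta(n)$. The least budget with which a latent extension meets it is $\Theta(n^2)$. The implied constants depend only on $a$.*

In particular, no estimate with $o(n)$ hidden units satisfies a bound of the form $\mathrm{poly}(n)/\sqrt M$ on all of $\mathcal I_n$.

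#### 3.2.2. Rank-One Ising Models

Let $\mathcal R_n\subset\mathcal I_n$ consist of the densities

$$p(y)\propto\exp\big(-\langle a,y\rangle^2-\langle\beta,y\rangle\big),\qquad a\in\mathbb Z^n,\quad\|a\|_\infty\le2^n,\quad\|\beta\|_\infty\le n.$$

Energies of this kind arise in number partitioning [20]. On this class, a short sample forces an error of order $n$. Ignoring the data does no worse in order, since the uniform distribution always has error at most $n\log2$.

**Theorem 3.** *Let $n\ge n_0$, $K\ge n\log_2n$ and $M\ge n$. If an estimator with values in a latent extension with budget $K$ satisfies $E\,D(p_0\|\hat q)\le n/100$ for every $p_0\in\mathcal R_n$, then $M\ge e^{cn^2/K}$.*

For the upper bound, the hidden units store the carries of the sum $\langle a,y\rangle$. Guessing carries is a known way to reduce weights in subset-sum problems [21].

**Theorem 4.** *Let $n\ge n_0$ and $2\log_2n\le k\le n$. For some $M$ with $n\le M\le n^{Cn/k}$, there is an estimator whose values are Boltzmann machines with $k$ hidden units and which satisfies $E\,D(p_0\|\hat q)\le1/n$ for every $p_0\in\mathcal R_n$.*

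**Corollary 2.** *Let $n\ge n_0$, $2\log_2n\le k\le n$ and $1/n\le\epsilon\le n/100$. The least $M\ge n$ for which Boltzmann machines with $k$ hidden units attain expected error $\epsilon$ throughout $\mathcal R_n$ satisfies*

$$c\,\frac nk\le\log M\le C\,\frac nk\log n.$$

## 4. Conclusions

For Ising data, hidden variables can replace a bound on the parameters, but sample complexity polynomial in $n$ and $1/\epsilon$ takes $\Theta(n)$ hidden units or $\Theta(n^2)$ added binary features. The added features leave the approximation error at zero and serve only to reduce the estimation error. Enlarging the feature set can therefore reduce the required sample size from exponential to polynomial.

Two gaps remain. For rank-one models, our bounds on $\log M$ differ by a factor $\log n$. For general Ising models, we have no matching upper bound when $k<n$. In particular, we do not know whether every fixed positive ratio $k/n$ permits polynomial sample complexity, with a degree that depends on the ratio.

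## Appendix

**Proof of Lemma 1.**

*Proof.* Let $H$ be a $b\times b$ Hadamard matrix, so that $H^TH=bI$. Write $H=H_+-H_-$ with zero-one matrices $H_\pm$. Choose $r$ disjoint intervals of length $t$ in $\{1,\dots,b\}$. Define $(J\xi)_l=\xi_{l+1}$ if $l$ and $l+1$ lie in the same interval, and $(J\xi)_l=0$ otherwise. Then $J^t=0$, and the following is a zero-one matrix:

$$A=\begin{pmatrix}I&I&0&0\\H_+J&H_-J&I&0\\0&0&I&I\\I&0&H_+^T&H_-^T\end{pmatrix}.$$

The system $A(x_1,x_2,x_3,x_4)=(v_1,v_2,v_3,v_4)$ is equivalent to

$$x_2=v_1-x_1,\qquad x_3=v_2-H_-Jv_1-HJx_1,\qquad x_4=v_3-x_3,$$

$$(I-bJ)x_1=v_4-H_-^Tv_3-H^T(v_2-H_-Jv_1).$$

Since $(I-bJ)^{-1}=\sum_{l<t}b^lJ^l$, the matrix $A$ has an integer inverse.

Let $\xi$ have entries $1,b^{-1},\dots,b^{1-t}$ on the $\rho$th interval and zeros elsewhere. Put $\gamma^\rho=(\xi,-\xi,-HJ\xi,HJ\xi)$. Its entries sum to zero. The vector $A\gamma^\rho=(0,0,0,(I-bJ)\xi)$ has a single nonzero entry, equal to $b^{1-t}$. Also $\|\xi\|_1\le2$ and $\|HJ\xi\|_1\le b\|J\xi\|_1\le2$, so $\|\gamma^\rho\|_1\le8$. Take $h(\rho)$ to be the first index of the $\rho$th interval in the first block. □

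**Proof of Lemma 2.**

*Proof.* The vector $\omega(v)=A^{-1}v$ is integral and linear in $v$. As in the hypermetric inequalities [22], we use the fact that $j(j-1)\ge0$ for integers $j$. Let $G$ be the sum of all spins after $s$, plus

$$\|u\|_1(\|u\|_1-1)+\sum_l\omega_l(\omega_l-1)+\Big(\sum_l\omega_l-1\Big)^2.$$

Then $G$ is a nonnegative quadratic, and its zeros with $s=0$ are exactly the points of $S$.

Every function $F$ on $S$ extends to the quadratic

$$\sum_l\omega_l(v)\Big[F(0,a_l,0)+\sum_iu_i\big(F(e_i,a_l,0)-F(0,a_l,0)\big)\Big].$$

Apply this to $F=-\log((1-\alpha)P)$. Let $d(y)$ be the Hamming distance from $y$ to $w$ on the spins other than $s$; this is an affine function of $y$. Put

$$g=F+\Gamma G+s\,(\Gamma'd+\Gamma''),$$

where $\Gamma''$ is chosen so that $g(w)=-\log\alpha$. Then $e^{-g}$ has the required values on $S\cup\{w\}$. Taking first $\Gamma$ and then $\Gamma'$ large makes its total weight elsewhere at most $\alpha$. The normalizing constant then lies in $[1,1+\alpha]$. □

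**Proof of Lemma 3.**

*Proof.* Expanding the $L$th power gives

$$e^{L\psi_\lambda(y)}=\sum_{\mathbf m\in\{0,\dots,L\}^K}c_{y,\mathbf m}\,e^{\langle\lambda,\mathbf m\rangle},$$

with nonnegative coefficients that do not depend on $\lambda$. Hence $\psi_\lambda(y)$ is within $K\log(L+1)/L$ of

$$\frac1L\max_{\mathbf m}\big(\langle\lambda,\mathbf m\rangle+\log c_{y,\mathbf m}\big).\tag{5}$$

Consider the tuples $(\mathbf m_y)_{y\in T}$ with all $c_{y,\mathbf m_y}>0$. The total $\sum_y\mathbf m_y$ takes at most $(L|T|+1)^K$ values. For each value, fix one tuple that maximizes $\sum_y\log c_{y,\mathbf m_y}$.

Given $\lambda$, choose a maximizer in Equation (5) for each $y$, and replace the resulting tuple by the fixed tuple with the same total. The sum of the objectives does not decrease, and no single objective can increase. So the fixed tuple also consists of maximizers. For a fixed tuple, the vector of objectives is an affine function of $\lambda\in\mathbb R^K$, and its range is one of the required subspaces. □

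**Proof of Lemma 4.**

*Proof.* The joint probability $\prod_jq(y^j,z^j)$ depends on the completed list only through $\mathbf s$ and $\mathbf m=\sum_jf(y^j,z^j)$. Call it $\Pi_q(\mathbf s,\mathbf m)$. For each $\mathbf m$ that can occur with $\mathbf s$, choose a joint model attaining at least half the supremum of $\Pi$, and put its marginal in $\mathcal G_{\mathbf s}$.

We have $\prod_jq(y^j)=\sum_{\mathbf m}c_{\mathbf m}\Pi_q(\mathbf s,\mathbf m)$, where $c_{\mathbf m}$ counts completions and does not depend on $q$. The sum has at most $(L+1)^K$ terms. The model chosen for its largest term satisfies the claim. □

**Proof of Theorem 1.**

*Proof.* We may assume that $K\le n^2$, since otherwise the claim follows from $M\ge n\ge1/\epsilon$.

Let $b$ be the largest power of two with $5b+1\le n$, so that $b\ge n/11$. Let $t$ be the least integer with

$$\delta:=b^{1-t}\le\frac1{160M\sqrt n}.$$

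For large $n$ we have $t\le4\log M/\log n$. If $t>b$, then $\log M\ge(n/44)\log n$, which gives Equation (3) because $K\ge n$. So assume that $t\le b$, apply Lemma 1, and put

$$R=br\ge\frac{b^2}{2t}\ge\frac{n^2\log n}{968\log M}.\tag{6}$$

*Step 1: Functionals that vanish on quadratics.* For each of the $R$ pairs $j=(i,\rho)$ with $i\le b$ and $\rho\le r$, define

$$\sigma_j(F)=\sum_l\gamma_l^\rho\,[F(e_i,a_l,0)-F(0,a_l,0)],$$

$$\tau_j(F)=F(e_i,e_{m(\rho)},1)-F(e_i,0,1)-F(0,e_{m(\rho)},1)+F(0,0,1).$$

Let $g$ be a quadratic in which $u_iv_l$ has coefficient $\Theta_{il}$. Then $\tau_j(g)=\Theta_{i,m(\rho)}$. The difference $g(e_i,v,0)-g(0,v,0)$ equals a constant plus $\sum_l\Theta_{il}v_l$, so Equation (1) gives $\sigma_j(g)=\delta\,\Theta_{i,m(\rho)}$.

Thus $\chi_j=\sigma_j-\delta\tau_j$ vanishes on quadratics, and $\chi_j(\log q)=\chi_j(\psi_\lambda)$ for $q$ as in Equation (2). The coefficients of $\chi_j$ have absolute sum at most 20.

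Let $T$ be the set of points used by these functionals, so that $|T|\le n^2$. Apply Lemma 3 with $L=n^4$ to each of the at most $n^{10K}$ choices of features. For large $n$,

$$20K\log(L+1)/L\le n^{-1/2}\le\sqrt\epsilon.$$

We obtain a collection $\mathcal A$ of at most $n^{17K}$ affine subspaces of $\mathbb R^R$, each of dimension at most $K$. For every $q\in\mathcal Q$, the vector $(\chi_j(\log q))_j$ is within $\sqrt\epsilon$ of one of them in the maximum norm.

*Step 2: The true distributions.* The coefficients of each $\sigma_j$ have absolute sum at most 16. Averaging their absolute values over $j$, we can therefore choose a strictly positive distribution $\pi$ on $S$ such that, for all $F$,

$$\frac1R\sum_j|\sigma_j(F)|\le32\sum_{y\in S}\pi(y)|F(y)|.\tag{7}$$

For $\kappa\in[0,1]^R$, multiply $\pi(e_i,a_{h(\rho)},0)$ by $e^{\kappa_{(i,\rho)}}$ for every $(i,\rho)$, and normalize. Call the result $P_\kappa$. Then $P_\kappa\ge\pi/e$, and Equation (1) gives

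$$\sigma_j(\log P_\kappa)=\sigma_j(\log\pi)+\kappa_j.\tag{8}$$

Fix $\kappa$. Draw a point $w$ by choosing $j$ uniformly and then choosing one of the four points of $\tau_j$ uniformly. Let $p_w$ be given by Lemma 2 with $P=P_\kappa$ and $\alpha=1/(20M)$.

Under $p_w$, the whole sample lies in $S$ with probability at least $1-2\alpha M=9/10$. Conditionally on this event, its law is $P_\kappa^M$, whatever $w$ is. On a sample from $P_\kappa^M$, the event $D(p_w\|\hat q)>\epsilon$ thus has probability at most $1/9$ for each $w$. By averaging, there is a single $q\in\mathcal Q$ with

$$\Pr_w\{D(p_w\|q)>\epsilon\}\le1/9.$$

Call $w$ *good* if $D(p_w\|q)\le\epsilon$. Since $4/9<1/2$, there is a set $\mathcal J$ of $R/2$ indices $j$ for which all four points of $\tau_j$ are good.

*Step 3: The vector $\kappa$ is close to a subspace.* For positive densities $p$ and $q$, the negative part of $\log(p/q)$ has $p$-expectation at most $\sum_y(q-p)_+$. Pinsker's inequality then gives, for good $w$,

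$$\sum_yp_w(y)\left|\log\frac{p_w(y)}{q(y)}\right|\le\epsilon+\sqrt{2\epsilon}\le2\sqrt\epsilon\le1.\tag{9}$$

Since $p_w(w)\ge1/(40M)$, it follows that

$$0\le-\log q(w)\le\log(40M)+40M\le80M.$$

Hence $\delta|\tau_j(\log q)|\le160M\delta\le\sqrt\epsilon$ for $j\in\mathcal J$.

On $S$, the density $p_w$ is proportional to $P_\kappa$ and is at least $\pi/4$. Using any one good $w$ in Equations (7)–(9) gives

$$\frac1R\sum_j|\kappa_j+\sigma_j(\log\pi)-\sigma_j(\log q)|\le256\sqrt\epsilon.$$

By Step 1, some point $\phi$ of a subspace in $\mathcal A$ therefore satisfies

$$\sum_{j\in\mathcal J}|\kappa_j+\sigma_j(\log\pi)-\phi_j|\le\theta R',\qquad\text{where }R'=R/2,\quad\theta=516\sqrt\epsilon.\tag{10}$$

*Step 4: Volume.* Choose $\epsilon_0$ so that $16e\theta\le\epsilon^{1/4}$; in particular, $\theta\le1$. Fix $\mathcal J$ and a subspace in $\mathcal A$, and project onto the coordinates in $\mathcal J$.

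The points $\phi$ that satisfy Equation (10) for some $\kappa$ form a set of dimension at most $K$ and $\ell_1$ diameter at most $3R'$. This set has a $\theta R'$-net of size at most $(1+6/\theta)^K\le n^K$. An $\ell_1$ ball of radius $2\theta R'$ in $\mathbb R^{R'}$ has volume

$$(4\theta R')^{R'}/R'!\le(4e\theta)^{R'}.$$

The vectors $\kappa$ served by this choice of $\mathcal J$ and subspace thus have volume at most $n^K(4e\theta)^{R/2}$.

Every $\kappa\in[0,1]^R$ is served by some choice, and neither $\mathcal A$ nor $\pi$ depends on $\kappa$. Consequently,

$$1\le2^Rn^{18K}(4e\theta)^{R/2}=n^{18K}(16e\theta)^{R/2}\le n^{18K}\epsilon^{R/8}.$$

So $R\log(1/\epsilon)\le144K\log n$. Together with Equation (6), this proves Equation (3). □

**Proof of Theorem 2.**

*Proof.* For each value of the Ising counts, fix a model in $\mathcal I_n$ whose likelihood is at least half the supremum. This defines an estimate $\hat p$ with at most $(M+1)^N$ possible values.

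Write $d_H^2(p,q)=\sum_y(\sqrt p-\sqrt q)^2$. For fixed $p$, Markov's inequality applied to the square root of the likelihood ratio gives

$$\Pr\Big\{\prod_{j=1}^M\frac{p(y^j)}{p_0(y^j)}\ge\frac12\Big\}\le\sqrt2\,e^{-Md_H^2(p_0,p)/2}.$$

By a union bound, with probability at least $1-\eta$,

$$d_H^2(p_0,\hat p)\le\frac2M\big[N\log(M+1)+\log(2/\eta)\big].$$

Draw $z\sim\hat p$, and obtain $y$ by flipping each bit of $z$ independently with probability $\zeta=1/(2nM)$. The joint log-density is a quadratic in $(y,z)$, so the law $\hat q$ of $y$ is a Boltzmann machine with $n$ hidden units. It satisfies $\hat q\ge\zeta^n$ and $d_H^2(\hat p,\hat q)\le2n\zeta=1/M$. Thus $d_H^2(p_0,\hat q)\le2d_H^2(p_0,\hat p)+2/M$.

Finally, if $p/q\le V$ everywhere, then $D(p\|q)\le(2+\log V)\,d_H^2(p,q)$ [19]. Taking $V=\zeta^{-n}$ gives Equation (4). □

**Proof of Theorem 3.**

*Proof.* Suppose that $K\log M\le cn^2$ for a small constant $c$. Then $K\le n^2$ and $M=2^{o(n)}$. We derive a contradiction.

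*Step 1: The true distributions.* Put $d=\lceil\log_2n\rceil$ and $m=n-d-1$. In this proof, write $y=(x,u,s)$, where $x\in\{0,1\}^m$, the integer $u$ is encoded by $d$ spins, and $s$ is one spin.

Choose a prime $Q\in[2^{m/4},2^{m/4+1}]$, and draw $a$ uniformly from $\{0,\dots,Q-1\}^m$. For $0\le h<Q$, define

$$X_{a,h}=\{x:\langle a,x\rangle\equiv h \pmod Q\},\qquad u_a(x)=\lfloor\langle a,x\rangle/Q\rfloor.$$

Two distinct points have the same residue with probability $1/Q$. So for any $F:\{0,1\}^m\to[0,1]$,

$$E_a\sum_h\Big(\sum_{x\in X_{a,h}}F(x)-\frac1Q\sum_xF(x)\Big)^2\le2^m.$$

Sum this over $F=1$ and $F=x_ix_j$ with $i<j$, and apply Markov's inequality. For at least half of all $a$, every one of these deviations is at most $\sqrt2\,m2^{m/2}\le2^{-m/5}2^m/Q$. Call such $a$ *regular*. For regular $a$:

- every $|X_{a,h}|$ lies between $0.9\cdot2^m/Q$ and $1.1\cdot2^m/Q$;
- the mean of each $x_ix_j$ on $X_{a,0}$ is within $2^{1-m/5}$ of $1/4$.

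Fix a regular $a$, let $\alpha=1/(10M)$, and define

$$p_{a,h}(x,u,s)\propto\alpha^s\exp\big(-n^2(\langle a,x\rangle-Qu-hs)^2\big).$$

For large $n$, this density belongs to $\mathcal R_n$. Its unnormalized weight is 1 on

$$S_a=\{(x,u_a(x),0):x\in X_{a,0}\}.$$

The weight is $\alpha$ at the points $(x,u_a(x),1)$ with $x\in X_{a,h}$, and it is at most $e^{-n^2}$ elsewhere. It follows that $p_{a,h}(S_a)\ge1-2\alpha$, that the normalizing constant is at most $2^{m+1}/Q$, and that the entropy is at most $0.75m+3$ bits.

Let $U_a$ be uniform on $S_a$. With probability at least $0.8$, the sample lies in $S_a$, and its conditional law is then $U_a^M$ for every $h$. The assumed risk bound therefore yields a single $q_a\in\mathcal Q$ with

$$\frac1Q\sum_hD(p_{a,h}\|q_a)\le n/80.$$

Put $\ell_a=-\log_2q_a\ge0$. Adding the entropy gives $Q^{-1}\sum_hE_{p_{a,h}}\ell_a\le0.77m$ for large $n$. Keeping only the points of weight 1, or only those of weight $\alpha$, we obtain

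$$E_{U_a}\ell_a\le0.78m,\qquad 2^{-m}\sum_x\ell_a(x,u_a(x),1)\le20Mn.\tag{11}$$

Let $\mathcal B(x^0)$ be the Hamming ball of radius two around $x^0$ in $\{0,1\}^m$. Its size $V\le n^2$ does not depend on $x^0$. By averaging, some $x^0$ satisfies

$$\sum_{x\in\mathcal B(x^0)}\ell_a(x,u_a(x),1)\le20Mn^3.\tag{12}$$

*Step 2: A small family that does not depend on $a$.* Put $L=4M^{16}$, $\Gamma=2n^3\sqrt L$ and $L'=L+\Gamma V\le2L$. Consider the lists of $L'$ configurations in which, for some center $x^0$, the count of every $x_ix_j$ with $i<j$ equals

$$\frac L4+\Gamma\sum_{x\in\mathcal B(x^0)}x_ix_j.\tag{13}$$

There are at most $n(d+2)\le2K$ other Ising features. These lists therefore have at most $2^m(2L+1)^{2K}$ different vectors of Ising counts.

Let $\mathcal G$ be the union of the sets given by Lemma 4, for length $L'$, over all these vectors and all choices of $K$ features. Since $M\ge n$ and $K\ge n$,

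$$\log|\mathcal G|\le CK\log M\le Ccn^2.\tag{14}$$

For $q^*\in\mathcal G$, define

$$B(q^*)=\{x:\ q^*(x,u,0)\ge2^{-0.9m}\text{ for some }u\}.$$

Then $|B(q^*)|\le2^{0.9m}$.

*Step 3: For each regular $a$, some $B(q^*)$ contains a tenth of $X_{a,0}$.* There is a list $Y_0$ of $L$ points of $S_a$ with the following three properties.

1. The average of $\ell_a$ on $Y_0$ is at most $0.79m$.
2. Each integer $d_{ij}=\sum_{Y_0}x_ix_j-L/4$ has absolute value at most $2n\sqrt L$.
3. For every $q^*\in\mathcal G$, the frequency of the event $x\in B(q^*)$ in $Y_0$ exceeds its $U_a$-probability by at most $1/90$.

To see this, draw the list independently from $U_a$. The first property has probability at least $1/79$, by Equation (11) and Markov's inequality. The other two have probability $1-o(1)$, by Hoeffding's inequality and a union bound. For the second, we use regularity and $L=2^{o(n)}$. For the third, we use Equation (14) and $L\ge n^{16}$.

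We now add points so that the pair counts equal Equation (13) exactly. Take $x^0$ from Equation (12), and give every $x\in\mathcal B(x^0)$ multiplicity $\Gamma$. For each $i<j$, consider the four points that agree with $x^0$ outside $\{i,j\}$. Subtract $d_{ij}$ from the multiplicities of the two with $x_i=x_j$, and add $d_{ij}$ to those of the other two.

This operation changes the count of $x_ix_j$ by $-d_{ij}$. It leaves the total multiplicity and all other pair counts in $x$ unchanged. By the second property, the final multiplicities lie in $[0,2\Gamma]$.

Let $Y_1$ list the points $(x,u_a(x),1)$ with these multiplicities. Together, $Y_0$ and $Y_1$ have length $L'$ and satisfy Equation (13). Moreover,

$$\sum_{Y_1}\ell_a\le2\Gamma\cdot20Mn^3=80Mn^6\sqrt L\le L.$$

Apply Lemma 4 to this list and $q_a$. Since $-\log_2q^*$ is nonnegative on $Y_1$, the resulting $q^*\in\mathcal G$ satisfies

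$$\sum_{y\in Y_0}-\log_2q^*(y)\le0.79mL+L+1+K\log_2(2L+1)\le0.8mL.$$

At least a ninth of $Y_0$ therefore has $x\in B(q^*)$. The third property gives

$$|B(q^*)\cap X_{a,0}|\ge\frac{|X_{a,0}|}{10}\ge\frac{2^m}{12Q}.\tag{15}$$

*Step 4: One set serves very few $a$.* Fix $B\subseteq\{0,1\}^m$ with $|B|\le2^{0.9m}$, and let $r=\lfloor m/2\rfloor$. Count the ordered $r$-tuples in $B\cap X_{a,0}$ that are linearly independent modulo $Q$. For uniform $a$, their expected number is at most $(|B|/Q)^r$.

A subspace of dimension $j$ contains at most $2^j$ zero-one vectors, because some $j$ coordinates determine its elements. Hence, if $B$ satisfies Equation (15), choosing the points one at a time gives at least $(2^m/(24Q))^r$ such tuples. By Markov's inequality, this happens with probability at most

$$(24\cdot2^{-m/10})^r\le2^{-m^2/30}.$$

At least half of all $a$ are regular, so Step 3 implies that $|\mathcal G|\ge2^{m^2/30-1}$. This contradicts Equation (14) when $c$ is small enough. □

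**Proof of Theorem 4.**

*Proof.* Put $d=\lceil\log_2n\rceil+3$, $r=\lfloor k/d\rfloor\ge1$ and $\Lambda=2^{\lceil n/r\rceil}$. Then $n\le\Lambda\le2^n$ and $\Lambda=n^{O(n/k)}$.

Let $p_0\in\mathcal R_n$ have parameters $a$ and $\beta$. Expanding each $|a_i|$ in base $\Lambda$ and restoring its sign gives $a=\sum_{l=0}^r\Lambda^la^{(l)}$, with integer vectors satisfying $\|a^{(l)}\|_\infty<\Lambda$.

Use $rd\le k$ hidden units to encode integers $z_1,\dots,z_r\in[-2^{d-1},2^{d-1})$, and leave any remaining units disconnected. Set $z_0=z_{r+1}=0$, and define

$$\Delta_l=\langle a^{(l)},y\rangle+z_l-\Lambda z_{l+1},\qquad 0\le l\le r.$$

The carries telescope, so $\sum_l\Lambda^l\Delta_l=\langle a,y\rangle$. Let $q^\circ$ be the Boltzmann machine with energy

$$\Delta_0^2+\langle\beta,y\rangle+4n^2\sum_{l=1}^r\Delta_l^2.$$

The coefficients of each $\Delta_l$ have absolute sum $O(n\Lambda)$. For large $n$, those of the energy therefore have absolute sum at most $B:=n^6\Lambda^2$.

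For each $y$, the equations $\Delta_1=\dots=\Delta_r=0$ have exactly one integer solution $z$, found successively from $z_r$ down to $z_1$. At this solution, the energy equals $\langle a,y\rangle^2+\langle\beta,y\rangle$, and

$$\Lambda^lz_l=\sum_{j<l}\Lambda^j\langle a^{(j)},y\rangle-\langle a,y\rangle,\qquad 1\le l\le r.$$

If $|\langle a,y\rangle|\le n\Lambda$, then $|z_l|\le2n$, so the hidden units can encode the solution.

All pairs $(y,z)$ that violate one of the equations have total weight at most $4^ne^{-3n^2}\le e^{-n^2}$. The normalizing constant of $p_0$ is at least 1, because $y=0$ has weight 1. Hence

$$q^\circ(y)\ge p_0(y)/(1+e^{-n^2})\qquad\text{whenever }|\langle a,y\rangle|\le n\Lambda.$$

The remaining $y$ have total $p_0$-probability at most $2^ne^{n^2-n^4}$, and $-\log q^\circ\le n+2B$ everywhere. Thus $D(p_0\|q^\circ)\le2e^{-n^2}$ for large $n$.

A machine has at most $3n^2$ weights. Take a $1/M$-net of the $\ell_1$ ball of radius $B$ in weight space, of size at most $(3BM)^{3n^2}$. Let $\hat q$ maximize the likelihood over this net, which does not depend on $p_0$.

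Each $\log q(y)$ is 2-Lipschitz in the weights for the $\ell_1$ norm, and it varies by at most $2B$ as $y$ varies. Hoeffding's maximal inequality gives

$$E\,D(p_0\|\hat q)\le2e^{-n^2}+\frac2M+CBn\sqrt{\frac{\log(3BM)}M}.$$

For $M=B^4=n^{O(n/k)}$ and large $n$, the right side is at most $1/n$. □

## References

1. Jaynes, E. Information theory and statistical mechanics. *Phys. Rev.* **1957**, *106*, 620–630.
2. Wang, S.; Schuurmans, D.; Zhao, Y. The latent maximum entropy principle. *ACM Trans. Knowl. Discov. Data* **2012**, *6*, No. 8.
3. Wang, S.; Greiner, R.; Wang, S. Consistency and generalization bounds for maximum entropy density estimation. *Entropy* **2013**, *15*, 5439–5463.
4. Dudík, M.; Phillips, S.; Schapire, R. Performance Guarantees for Regularized Maximum Entropy Density Estimation. In Proceedings of COLT, 2004; pp. 472–486.
5. Klivans, A.; Meka, R. Learning Graphical Models Using Multiplicative Weights. In Proceedings of FOCS, 2017; arXiv:1706.06274.
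6. Santhanam, N.; Wainwright, M. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory* **2012**, *58*, 4117–4134.
7. Straszak, D.; Vishnoi, N. Maximum Entropy Distributions: Bit Complexity and Stability. In Proceedings of COLT, 2019; arXiv:1711.02036.
8. Hazan, E.; Koren, T.; Levy, K. Logistic Regression: Tight Bounds for Stochastic and Online Optimization. In Proceedings of COLT, 2014.
9. Foster, D.; Kale, S.; Luo, H.; Mohri, M.; Sridharan, K. Logistic Regression: The Importance of Being Improper. In Proceedings of COLT, 2018.
10. Martens, J.; Chattopadhyay, A.; Pitassi, T.; Zemel, R. On the representational efficiency of restricted Boltzmann machines. *Adv. Neural Inf. Process. Syst.* **2013**, *26*.
11. Devroye, L.; Mehrabian, A.; Reddad, T. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.* **2020**, *14*, 2338–2361.
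12. Csiszár, I. The method of types. *IEEE Trans. Inf. Theory* **1998**, *44*, 2505–2523.
13. Pachter, L.; Sturmfels, B. Tropical geometry of statistical models. *Proc. Natl. Acad. Sci. USA* **2004**, *101*, 16132–16137.
14. Elizalde, S.; Woods, K. Bounds on the number of inference functions of a graphical model. *Stat. Sin.* **2007**, *17*, 1395–1415.
15. Håstad, J. On the size of weights for threshold gates. *SIAM J. Discrete Math.* **1994**, *7*, 484–492.
16. Alon, N.; Vũ, V. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Comb. Theory Ser. A* **1997**, *79*, 133–160.
17. Impagliazzo, R.; Naor, M. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptol.* **1996**, *9*, 199–216.
18. Ackley, D.; Hinton, G.; Sejnowski, T. A learning algorithm for Boltzmann machines. *Cogn. Sci.* **1985**, *9*, 147–169.
19. Yang, Y.; Barron, A. An asymptotic property of model selection criteria. *IEEE Trans. Inf. Theory* **1998**, *44*, 95–116.
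20. Mertens, S. Phase transition in the number partitioning problem. *Phys. Rev. Lett.* **1998**, *81*, 4281–4284.
21. Abboud, A.; Lewi, K.; Williams, R. Losing Weight by Gaining Edges. In Proceedings of ESA, 2014.
22. Deza, M.; Laurent, M. *Geometry of Cuts and Metrics*; Springer: Berlin, Germany, 1997.
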